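\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[onehalfspacing]{setspace}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{Speed Limits of Observational Learning\\ under Public Payoff Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast public payoff shocks can make observational learning. The model has two states, two actions and two opposed types with unequal stakes. Private log-likelihood ratios are atomless with finite third moments. We show that the public log-likelihood ratio can be made to grow almost surely at a given nondecreasing speed $r_t$ by i.i.d.\ shocks iff $\sum_t (r_t/t)^2<\infty$, by stationary shocks iff $\sum_t r_t\log t/t^2<\infty$, and by arbitrary exogenous shocks iff $r_t=O(t/\log t)$. The shocks we construct are bounded but not small. If shocks may respond to actions with a delay of $d\ge2$ periods, the best linear rate is of order $1/\log d$.
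\end{abstract}

\section{Introduction}
A queue outside a famous restaurant says little about its food, since most people in it are there because the restaurant is famous. On a day when prices are raised just enough to make customers hesitate, the same queue says much more. But the increase has to be about right. If it is too small everybody comes, and if it is too large nobody does. Which increase is right depends on the restaurant's current reputation.

The literature started by Banerjee \cite{Banerjee} and Bikhchandani, Hirshleifer and Welch \cite{BHW} explains why learning from actions may stop. Smith and S{\o}rensen \cite{SS} show that it may stop in a herd or, when preferences are opposed, at a confounded belief. Even when it does not stop, it is slow. If private signals were observed, the public log-likelihood ratio $\ell_t$ would grow linearly. Hann-Caruthers, Martynov and Tamuz \cite{HMT} show that with observed actions and common preferences it grows sublinearly, and only like $\sqrt{\log t}$ for Gaussian signals. Rosenberg and Vieille \cite{RV} characterize when the expected number of wrong actions is finite.

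Wang \cite{Wang} adds an exogenous public payoff shock to the model of \cite{SS} in order to study the fragility of confounded learning. That article ends by asking whether a richer random shock could speed up learning when signals have thin tails. We ask a sharper question. \emph{Among all exogenous shock processes, exactly which speeds of learning are possible?}

The answer depends on how the shocks are related across time. It is the same for all atomless signals whose log-likelihood ratios have finite third moments, whether bounded or unbounded. Independent and identically distributed shocks can produce the speed $\sqrt t/(\log t)^{\gamma}$ iff $\gamma>1/2$. Stationary shocks can produce $t/(\log t)^\gamma$ iff $\gamma>2$. A schedule fixed in advance can produce $t/\log t$, and no exogenous process does better. Theorem \ref{main} gives a necessary and sufficient condition on an arbitrary speed in each case. So exogenous shocks can remove all of the slowness except a logarithmic factor, which they can never remove.

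To see the idea, think of the values of $\ell_t$ as levels that the belief must pass. A shock makes an action informative mainly when the belief is near a level at which one of the two types is indifferent. An i.i.d.\ shock must divide one unit of probability among all levels, so passing $n$ levels takes about $n^2$ periods at least. A schedule can do better by moving along with the belief. But it does not see the belief, and may leave it behind. We show that a level which is targeted $h$ times holds the belief back with a probability that is no less than exponentially small in $h$. To pass $n$ levels, the schedule must therefore target most of them about $\log n$ times.

Our work differs from earlier ways of improving learning. In \cite{HMT} any sublinear speed is obtained by choosing a signal with heavy enough tails, whereas we hold the signal fixed. Goeree, Palfrey and Rogers \cite{GPR} obtain complete learning from rich privately observed preferences. Smith, S{\o}rensen and Tian \cite{SST} and Brandl, Huang and Jain \cite{BHJ} study transfers that depend on the current belief. The former maximize discounted welfare. The latter show, for signals with regular tails, that such transfers can make the expected number of mistakes finite. Our main theorem concerns shocks that cannot depend on the belief at all, and Theorem \ref{delay} measures what such dependence is worth.

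The closest mathematical work we know is on pushing a random walk by moves chosen in advance. Paterson, Peres, Thorup, Winkler and Zwick \cite{PPTWZ} show that order $n^3$ such moves are needed to carry a symmetric walk to distance $n$, and Florescu, Peres and R\'acz \cite{FPR} treat other graphs. Our walk has a drift, and its steps are determined by Bayes' rule and may be arbitrarily small or large. Two of our tools are classical: measuring information by the decrease of a concave function of the posterior \cite{DeGroot}, and taking fractional moments of a likelihood ratio \cite{Chernoff}. The proofs use no result from the papers above.

Section 2 describes the model and section 3 solves it. Section 4 classifies shock processes. Section 5 states the results, section 6 proves them, and section 7 concludes.

\section{Model with General Public Payoff Shocks}
We use the model of \cite{Wang}, except that the shock may take any real value. Nature chooses a state $\omega\in\{A,B\}$ with equal probabilities. In each period $t\ge1$ a new player chooses an action $\alpha_t\in\{a,b\}$. The player is of match type (M) with probability $p\in(0,1]$ and of mismatch type (MM) otherwise. Types are private, i.i.d., and independent of the state and the signals. Table \ref{payoff} gives the payoffs when the current shock is $c_t=c$. As in \cite{Wang}, we assume throughout that $u,v>0$ and $u\neq v$. The case $p=1$ is the model with common preferences.

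\begin{table}[h]
\centering
\begin{tabular}{ccc@{\hspace{2cm}}ccc}
M & $a$ & $b$ & MM & $a$ & $b$\\
$A$ & $u$ & $c$ & $A$ & $0$ & $v+c$\\
$B$ & $0$ & $1+c$ & $B$ & $1$ & $c$
\end{tabular}
\caption{Payoffs under shock $c$}
\label{payoff}
\end{table}

Player $t$ observes $\alpha_1,\dots,\alpha_{t-1}$ and $c_1,\dots,c_t$, and knows how the shocks are generated. She also receives a private signal. Signals are i.i.d.\ given the state and never reveal it. We represent a signal by its log-likelihood ratio $X$ in favor of $A$, so its distribution functions satisfy $dF^B(x)=e^{-x}dF^A(x)$. We write $P_\omega$ and $E_\omega$ for probability and expectation in state $\omega$.

\begin{assumption}\label{ass}
$F^A$ and $F^B$ are continuous, and $E_\omega|X|^3<\infty$ in both states.
\end{assumption}

This assumption is in force throughout. It holds for Gaussian signals and for atomless bounded signals. It also holds for all signals considered in \cite{Wang}, because bounded densities of the private belief give $P_\omega(|X|>x)=O(e^{-x})$.

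The letter $C$ denotes a positive constant that may change from line to line. It depends only on the signal and on $p,u,v$, unless we say otherwise.

\section{Solution of the Shock Model}
Let $\ell_t$ be the public log-likelihood ratio of $A$ against $B$ after $t$ actions, so $\ell_0=0$. Put
\[
\Delta_t=\ell_t-\ell_{t-1},\qquad \ell_t^*=\max_{0\le s\le t}\ell_s,\qquad \tau_x=\inf\{t:\ell_t\ge x\}.
\]
In every process that we consider, the current shock carries no information about the state beyond the past history. So player $t$ has posterior log odds $\ell_{t-1}+X_t$. A match type chooses $b$ when these are below $\theta_1(c_t)$, and a mismatch type chooses $b$ when they are above $\theta_2(c_t)$, where
\[
\theta_1(c)=\logit\frac{1+c}{1+u},\qquad \theta_2(c)=\logit\frac{1-c}{1+v}.
\]
Here $\logit q=\log\frac q{1-q}$ on $(0,1)$, extended by $-\infty$ for $q\le0$ and by $+\infty$ for $q\ge1$. Ties have probability zero.

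Let $D=F^B-F^A$. This function is continuous, nondecreasing on $(-\infty,0]$, nonincreasing on $[0,\infty)$ and zero at $\pm\infty$. Also $0<D(0)<1$. Let $\psi_\omega(\alpha)$ be the probability of action $\alpha$ in state $\omega$, given the current belief $\ell$ and shock $c$. Then
\begin{equation}\label{G}
G(\ell,c)\equiv\psi_B(b)-\psi_A(b)=pD(\theta_1(c)-\ell)-(1-p)D(\theta_2(c)-\ell).
\end{equation}
After action $\alpha$ the belief moves by $\Delta=\log(\psi_A(\alpha)/\psi_B(\alpha))$.

We record four facts about this move, all conditional on $(\ell,c)$:
\begin{align}
e^{-\Delta}&=E_A[e^{-X}\mid\alpha];\label{garble}\\
E_Af(\Delta)&\le E_Af(X)\quad\text{for convex nondecreasing }f\ge0;\label{convex}\\
E_A\min(\Delta^+,1)&\le2E_A(1-e^{-\Delta})^+=2|G|;\label{tv}\\
E_Ae^{-\Delta/2}&=\sum_\alpha\sqrt{\psi_A(\alpha)\psi_B(\alpha)}\le1-G^2/2.\label{hell}
\end{align}
Equation (\ref{garble}) is Bayes' rule. By Jensen's inequality it gives $\Delta\le E_A[X\mid\alpha]$ and then (\ref{convex}). Inequality (\ref{tv}) holds before taking expectations. For (\ref{hell}), apply the Cauchy--Schwarz inequality to $\min(\psi_A,\psi_B)$ and $\max(\psi_A,\psi_B)$, whose sums over $\alpha$ are $1-|G|$ and $1+|G|$.

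By (\ref{garble}), $e^{-\ell_t}$ is a positive martingale in state $A$. The maximal inequality gives, for $y>0$ and on the event that a stopping time $\tau$ is finite,
\begin{equation}\label{ville}
P_A\Big(\inf_{t\ge\tau}\ell_t\le\ell_\tau-y\ \Big|\ \text{history up to }\tau\Big)\le e^{-y}.
\end{equation}
In particular, $\ell_t$ is almost surely bounded below in state $A$.

\section{Different Types of Shock Processes}
\begin{definition}
A shock process $(c_t)$ is exogenous if the whole sequence is independent of the state, the types and the signals taken together. By i.i.d.\ shocks and stationary shocks we mean exogenous processes with these properties.
\end{definition}
Every deterministic schedule is exogenous. For comparison we also consider shocks that react to behavior.
\begin{definition}
A shock rule has delay $d$ if each $c_t$ is a function of $t$, of an exogenous random element, and of the actions taken up to period $t-d$.
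\end{definition}
In both cases, conditioning on the exogenous randomness leaves the transition law of section 3 unchanged. In particular, we may study exogenous shocks one realized schedule at a time.

We measure speed as in \cite{HMT}.
\begin{definition}
A speed is a positive nondecreasing sequence $(r_t)$. A shock process attains it if $\liminf_t\ell_t/r_t>0$ almost surely in state $A$, and $\liminf_t(-\ell_t)/r_t>0$ almost surely in state $B$.
\end{definition}
Attaining an unbounded speed implies that the public belief converges to the truth. It therefore rules out both wrong herds and confounded learning.

\section{Speed Limits of Learning}
Our main result is the following.
\begin{theorem}\label{main}
Suppose that assumption \ref{ass} holds and $u\ne v$. Let $(r_t)$ be a speed.
\begin{enumerate}
\item[(i)] Some i.i.d.\ shock process attains $(r_t)$ if and only if
\[
\sum_t\frac{r_t^2}{t^2}<\infty.
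\]
Under every i.i.d.\ shock process, $\sum_t\ell_t^2/t^2<\infty$ and $\ell_t=o(\sqrt t)$ almost surely.
\item[(ii)] Some stationary shock process attains $(r_t)$ if and only if
\[
\sum_t\frac{r_t\log t}{t^2}<\infty.
\]
The attaining process can be chosen ergodic.
\item[(iii)] Some exogenous shock process attains $(r_t)$ if and only if
\[
r_t=O(t/\log t).
\]
The attaining process can be chosen deterministic. Under every exogenous shock process, $\limsup_t|\ell_t|\log t/t\le C$ almost surely.
\end{enumerate}
\end{theorem}
Some restriction on the tails of the signal is needed for these limits, by Theorem 2 of \cite{HMT}. We do not claim that third moments are the weakest one.

Linear speed returns once shocks respond to actions, and the rate falls very slowly with the delay.
\begin{theorem}\label{delay}
Under the same assumptions there is a constant $C$ such that the following holds for every $d\ge2$. Under every rule with delay $d$,
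\[
\limsup_t\frac{|\ell_t|}{t}\le\frac C{\log d}\quad\text{almost surely.}
\]
Under some rule with delay $d$, $\liminf_t\ell_t/t\ge1/(C\log d)$ almost surely in state $A$, and the same holds for $-\ell_t$ in state $B$.
\end{theorem}

All shocks that we construct satisfy $|c_t|\le\max(1,u,v)$. They concentrate near values at which an action becomes dominant for one type. The last result shows that, for thin-tailed signals, some concentration of this kind is necessary.
\begin{proposition}\label{diffuse}
Suppose that $E_\omega e^{\varepsilon|X|}<\infty$ in both states for some $\varepsilon>0$. Suppose that the shocks are exogenous and that, for some $M$,
\[
P\big(\operatorname{dist}(c_t,\{-1,1,u,-v\})\le x\big)\le Mx\quad\text{for all $t$ and all }x>0.
\]
Then $\ell_t=O(\log t)$ almost surely.
\end{proposition}
This covers all sufficiently small exogenous shocks, and all exogenous shocks with uniformly bounded densities, even those with full support.

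\section{Proof of Main Results}
We argue in state $A$. The arguments for state $B$ follow by exchanging the states and changing the signs of $\ell$, $X$ and the cutoffs. Each of our constructions treats the two directions alike, so one process works in both states.

Let $\beta(x)=(1+|x|)^{-3/2}$, with $\beta(\pm\infty)=0$. We will use
\begin{equation}\label{beta}
\min\{\beta(x),\beta(y)\}\le3\beta(x+y),\qquad\text{and}\qquad \beta(x)\le3\beta(x+y)\ \text{ if }|y|\le1.
\end{equation}
Define the \emph{pressure} of shock $c$ on level $x$ by
\[
\rho(x,c)=\beta(\theta_1(c)-x)+\beta(\theta_2(c)-x).
\]
Every shock has a limited amount of pressure to distribute: $\int\rho(x,c)\,dx\le8$.

Given $(\ell,c)$, let $\theta$ be the one of $\theta_1(c),\theta_2(c)$ that is nearer to $\ell$. By assumption \ref{ass} and Markov's inequality, $D(x)\le C\beta(x)^2$. Hence (\ref{G}) and (\ref{convex}) give
\begin{equation}\label{tails}
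|G(\ell,c)|\le\min\{D(0),\,C\beta(\theta-\ell)^2\},\qquad P_A(\Delta>y\mid\ell,c)\le C\beta(y)^2\quad(y\ge0).
\end{equation}

\subsection{Limits for Exogenous and Stationary Shocks}
Let $\sigma(y)=1/(1+e^{-y})$. Consider a skeptical observer whose prior log odds of $A$ are $-x$. When the public belief is $\ell$, she assigns probability $\sigma(x-\ell)$ to state $B$. The first proposition says that only pressure on level $x$ can reduce her expected doubt, wherever the public belief happens to be.

\begin{proposition}\label{doubt}
There is a constant $K$, depending only on the signal, such that for all $x,\ell,c$,
\[
E_A[\sigma(x-\ell-\Delta)\mid\ell,c]\ge e^{-K\rho(x,c)}\sigma(x-\ell).
\]
\end{proposition}

The second says that the belief passes few levels that have received little pressure. Put $\Pi_t(x)=K\sum_{s\le t}\rho(x,c_s)$ and $m(h)=E_A(X-h)^+$.

\begin{proposition}\label{cross}
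Fix a deterministic schedule, any initial belief $\ell_0$, a date $t$ and $h>0$. Let $U$ be the Lebesgue measure of $\{x\in(\ell_0,\ell_t^*]:\Pi_t(x)\le h\}$. Then
\[
E_AU\le t\,m(h)+2e^{2h}\log(t+2).
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{doubt}]
Let $y=\ell-x$, $z=\sigma(-y)$ and $\varphi(L)=L/(1-z+zL)$. Then $\sigma(x-\ell-\Delta)=z\varphi(e^{-\Delta})$. So we need a lower bound on $R=E_A\varphi(e^{-\Delta})$. We give two.

First, summing over the actions of positive probability,
\begin{equation}\label{R1}
R=\sum_\alpha\frac{\psi_A(\alpha)\psi_B(\alpha)}{(1-z)\psi_A(\alpha)+z\psi_B(\alpha)}\ge\sum_\alpha\min\{\psi_A(\alpha),\psi_B(\alpha)\}=1-|G|.
\end{equation}
Second, $\varphi$ is concave, so (\ref{garble}) gives $R\ge E_A\varphi(e^{-X})$. Since $z\le e^{-y}$ and $1-z\le e^y$,
\begin{align*}
E_A\varphi(e^{-X})&=E_B\frac1{1-z+ze^{-X}}\ge E_B\,\sigma(y+X),\\
E_A\varphi(e^{-X})&=E_A\frac1{(1-z)e^X+z}\ge E_A\,\sigma(-y-X).
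\end{align*}
Use the first line if $y\ge0$ and the second if $y<0$. In either case
\begin{equation}\label{R2}
1-R\le e^{-|y|/2}+\max_\omega P_\omega(|X|>|y|/2)\le C\beta(\ell-x).
\end{equation}
Combining (\ref{beta})--(\ref{R2}),
\[
1-R\le C\min\{\beta(\theta-\ell),\beta(\ell-x)\}\le C\rho(x,c).
\]
Finally, $R\ge1-D(0)>0$ by (\ref{tails}) and (\ref{R1}), and $-\log R\le(1-R)/R$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cross}]
Let $\Gamma=\{x>\ell_0:\Pi_t(x)\le h\}$, which is a deterministic set. For $x\in\Gamma$, let $H_x$ be the event that $\tau_x\le t$ and $\ell_{\tau_x}\le x+h$.

If $x\in\Gamma$ is reached by date $t$ and $H_x$ fails, then $x\in(\ell_{s-1},\ell_s-h)$ for $s=\tau_x$. Such levels have total measure at most $\sum_{s\le t}(\Delta_s-h)^+$. By (\ref{convex}), its expectation is at most $t\,m(h)$.

For the other levels, apply proposition \ref{doubt} in each period after $\tau_x$ up to $t$. This gives, for $x\in\Gamma$,
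\[
E_A[\sigma(x-\ell_t)\mathbf 1_{H_x}]\ge e^{-h}\sigma(-h)P_A(H_x)\ge\tfrac12e^{-2h}P_A(H_x).
\]
On $H_x$ we have $x\le\ell_t^*$. Integrating over $\Gamma$ and using Jensen's inequality,
\begin{align*}
\tfrac12e^{-2h}\int_\Gamma P_A(H_x)\,dx
&\le E_A\int_{-\infty}^{\ell_t^*}\sigma(x-\ell_t)\,dx
=E_A\log\big(1+e^{\ell_t^*-\ell_t}\big)\\
&\le\log\Big(1+\sum_{s=0}^tE_Ae^{\ell_s-\ell_t}\Big)=\log(t+2).
\end{align*}
The last equality is the martingale property. Adding the two bounds proves the claim.
\end{proof}

For $t\ge2$ take $h_t=\frac14\log t$, and let $U_t$ be the corresponding $U$. Uniformly over schedules and initial beliefs,
\[
E_AU_t\le t\,m(h_t)+2\sqrt t\log(t+2).
\]
Put $\epsilon_k=h_{2^k}/2^k$. For every $q>0$ we have $\sum_{k\ge1}k(X-qk)^+\le(X^+)^3/q^2$, so $\sum_kk\,m(qk)<\infty$. Therefore, under every exogenous process,
\begin{equation}\label{Usum}
\sum_{k\ge1}\epsilon_kE_AU_{2^k}<\infty.
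\end{equation}

\begin{proof}[Proof of the limit in Theorem \ref{main}(iii)]
Since $\int\Pi_t(x)\,dx\le8Kt$, the levels with $\Pi_t(x)>h_t$ have measure at most $32Kt/\log t$. Thus
\begin{equation}\label{max}
\ell_t^*-\ell_0\le\frac{32Kt}{\log t}+U_t.
\end{equation}
By (\ref{Usum}), $\epsilon_kU_{2^k}\to0$ almost surely. As $\ell_t^*$ is nondecreasing, $\limsup_t\ell_t^*\log t/t\le64K$. Since $\ell_t$ is bounded below, the same bound holds for $|\ell_t|$. Every attained speed is therefore $O(t/\log t)$.
\end{proof}

When all shocks have the same distribution, define
\[
\mu(x)=\beta(x)+E\rho(x,c_1).
\]
This function is positive and integrable.\medskip

\begin{proof}[Proof of necessity in Theorem \ref{main}(ii)]
Suppose that a stationary process attains $(r_t)$. After multiplying the speed by a positive constant, we may assume that $P_A(\ell_t\ge r_t)\ge1/2$ for all large $t$. On the event $\ell_t\ge r_t$,
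\begin{equation}\label{split}
r_t\le U_t+\int_0^{r_t}\mathbf 1\{\Pi_t(x)>h_t\}\,dx.
\end{equation}
Take $t=2^k$. By Markov's inequality, $P(\Pi_t(x)>h_t)\le K\mu(x)/\epsilon_k$. This is at most $1/4$ outside the set $\{x:\epsilon_k<4K\mu(x)\}$, whose measure we call $V_k$. Taking expectations in (\ref{split}) gives $r_t/2\le E_AU_t+V_k+r_t/4$. So for large $k$,
\[
r_{2^k}\le4E_AU_{2^k}+4V_k.
\]
For $k\ge2$ we have $\epsilon_{k+1}\le\frac34\epsilon_k$. Hence
\[
\sum_{k\ge2}\epsilon_kV_k=\int\sum_{k\ge2}\epsilon_k\mathbf 1\{\epsilon_k<4K\mu(x)\}\,dx\le16K\int\mu(x)\,dx<\infty.
\]
Together with (\ref{Usum}), this gives $\sum_kk\,2^{-k}r_{2^k}<\infty$. Because $(r_t)$ is nondecreasing, this is equivalent to $\sum_tr_t\log t/t^2<\infty$.
\end{proof}

\subsection{The Limit for I.I.D.\ Shocks}
With i.i.d.\ shocks, the next shock is independent of the current belief. This allows a stronger bound on how fast the belief covers levels at which $\mu$ is small.

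\begin{proposition}\label{cover}
Let the shocks be i.i.d. Let $Q$ be a Borel set of measure at most $n$, where $n\ge1$, on which $\mu\le q$. Let $\xi_t=\int_0^{\Delta_t^+}\mathbf 1_Q(\ell_{t-1}+y)\,dy$. Then, given the history up to period $t-1$,
\[
E_A\xi_t\le Cq,\qquad E_A\xi_t^2\le Cq\sqrt n.
\]
\end{proposition}

\begin{proof}
Write $\ell=\ell_{t-1}$. For $y\ge1$, inequalities (\ref{tv}), (\ref{tails}) and (\ref{beta}) give
\[
P_A(\Delta>y\mid\ell,c)\le C\min\{\beta(y),\beta(\theta-\ell)\}^2\le C\beta(y)\rho(\ell+y,c).
\]
Average this inequality and (\ref{tv}) over $c$. With $S(y)=P_A(\Delta>y\mid\ell)$, we get
\[
S(y)\le C\beta(y)\mu(\ell+y)\quad(y\ge1),\qquad\int_0^1S(y)\,dy\le C\mu(\ell).
\]
By Fubini's theorem,
\[
E_A\xi_t=\int_0^\infty\mathbf 1_Q(\ell+y)S(y)\,dy,\qquad
E_A\xi_t^2\le2\int_0^\infty\min(y,n)\mathbf 1_Q(\ell+y)S(y)\,dy.
\]
The range $y\le1$ contributes only if $Q$ meets $[\ell,\ell+1]$. In that case $\mu(\ell)\le3q$ by (\ref{beta}), so it contributes at most $Cq$ to each expression. The range $y\ge1$ contributes at most $Cq\int_1^\infty\beta(y)\,dy$ to the first. It contributes at most $Cq\int_1^\infty\min(y,n)\beta(y)\,dy\le4Cq\sqrt n$ to the second.
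\end{proof}

\begin{proof}[Proof of the limit in Theorem \ref{main}(i)]
Let $n$ range over $1,2,4,\dots$, and put $M_n=\int_n^{2n}\mu(x)\,dx$. Then $\sum_nM_n<\infty$. The set $Q=\{x\in[n,2n]:\mu(x)\le2M_n/n\}$ has measure between $n/2$ and $n$. By proposition \ref{cover}, there is a fixed constant $C_1$ such that the first two conditional moments of $\xi_t$ are at most $C_1M_n/n$ and $C_1M_n/\sqrt n$.

Let $T_n=n^2/(4C_1M_n)$. If $\tau_{2n}\le T_n$, the upward moves up to date $T_n$ cover $Q$, so $\sum_{t\le T_n}\xi_t\ge n/2$. The sum of the conditional means is at most $n/4$. Chebyshev's inequality for the centered sum, which is a martingale, gives
\[
P_A(\tau_{2n}\le T_n)\le\frac{T_nC_1M_n/\sqrt n}{(n/4)^2}=\frac4{\sqrt n}.
\]
By the Borel--Cantelli lemma, almost surely $n^2/\tau_{2n}\le4C_1M_n$ for all large $n$. Now
\[
(\ell_t^*)^2\le4+16\sum_nn^2\mathbf 1\{t\ge\tau_{2n}\},
\]
and $\sum_{t\ge\tau}t^{-2}\le2/\tau$. Hence
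\[
\sum_t\frac{(\ell_t^*)^2}{t^2}\le8+32\sum_n\frac{n^2}{\tau_{2n}}<\infty\quad\text{almost surely.}
\]
Moreover, $(\ell_t^*)^2/t\le\sum_{s\ge t}(\ell_s^*)^2/s^2\to0$. Since $\ell_t$ is bounded below, both conclusions hold for $\ell_t$ as well. Every attained speed therefore satisfies $\sum_tr_t^2/t^2<\infty$.
\end{proof}

\subsection{Shocks that Attain the Limits}
We first show that at every belief some shock makes the action informative, by a uniform margin. This is the only place where $u\ne v$ is used.

\begin{proposition}\label{probe}
There are $\delta,\eta\in(0,1]$ and shocks $(\gamma_j)_{j\in\mathbb Z}$, with $|\gamma_j|\le\max(1,u,v)$, such that $|G(\ell,\gamma_j)|\ge\eta$ whenever $|\ell-j\delta|\le\delta$.
\end{proposition}

\begin{proof}
Since $D$ is uniformly continuous, the functions $G(\cdot,c)$ are uniformly equicontinuous. So $g(\ell)=\sup_c|G(\ell,c)|$ is continuous. We claim that $\inf g>0$.

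Suppose that $g(\ell)=0$, and let $H(q)=D(\logit q-\ell)$. This function is continuous and nonnegative on $\mathbb R$, vanishes outside $(0,1)$, and has maximum $D(0)>0$. By (\ref{G}),
\[
pH\Big(\frac{1+c}{1+u}\Big)=(1-p)H\Big(\frac{1-c}{1+v}\Big)\quad\text{for all }c\in\mathbb R.
\]
Maximizing over $c$ gives $p=1-p$. Integrating over $c$ then gives $u=v$, a contradiction.

Next let $\ell\to+\infty$, and choose $c$ with $\theta_1(c)=\ell$. Eventually $c>0$, so $\theta_2(c)\le\theta_2(0)$ and $G(\ell,c)\to pD(0)>0$. The case $\ell\to-\infty$ is the same, with $\theta_2(c)\ge\theta_2(0)$. This proves the claim.

Put $\eta=\frac13\inf g$. Choose $\delta\le1$ such that every $G(\cdot,c)$ changes by at most $\eta$ over distance $\delta$. Then choose $\gamma_j$ with $|G(j\delta,\gamma_j)|\ge2\eta$. The bound on $\gamma_j$ holds because $G=0$ when $|c|\ge\max(1,u,v)$.
\end{proof}

We say that $\gamma_j$ \emph{probes} $\ell$ if $|\ell-j\delta|\le\delta$. Put $\kappa=\eta^2/2$. If, given the past, the next shock probes the current belief with probability at least $\pi\ge0$, then (\ref{hell}) gives
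\begin{equation}\label{contract}
E_A[e^{-\Delta/2}\mid\text{past}]\le e^{-\kappa\pi}.
\end{equation}
We also use the following elementary fact. For every positive summable sequence $(x_k)$ there are positive weights $w_k$ with $\sum_kw_k=1$ and $w_k/x_k\to\infty$. In parts (i) and (ii) we may assume that $r_t\ge t^{1/3}$, since replacing $r_t$ by $\max(r_t,t^{1/3})$ preserves both summability conditions.\medskip

\begin{proof}[Proof of sufficiency in Theorem \ref{main}(i)]
Let $n_k=2r_{2^{k+1}}$. The condition on $(r_t)$ gives $\sum_kn_k^2/2^k<\infty$. Choose weights with $w_k2^k/n_k^2\to\infty$. Independently in each period, draw $k$ with probability $w_k$, draw $j$ uniformly from the integers with $|j|\delta\le n_k$, and use the shock $\gamma_j$.

Every belief in $[-n_k,n_k]$ is probed with probability at least $\pi_k=w_k/(2n_k/\delta+1)$. For large $k$ we have $\kappa\pi_k2^k\ge n_k$. Let $\tau$ be the first exit time from this interval. By (\ref{contract}),
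\[
e^{-n_k/2}P_A(\tau>2^k)\le E_A\big[e^{-\ell_{2^k}/2}\mathbf 1\{\tau>2^k\}\big]\le e^{-\kappa\pi_k2^k}\le e^{-n_k}.
\]
By (\ref{ville}), the belief exits at the bottom with probability at most $e^{-n_k}$. It exits at the top and later falls below $n_k/2$ with probability at most $e^{-n_k/2}$. So with probability at least $1-3e^{-n_k/2}$, we have $\ell_t\ge r_{2^{k+1}}$ for all $t\ge2^k$. By the Borel--Cantelli lemma, almost surely $\ell_t\ge r_t$ for all large $t$.
\end{proof}

The faster processes probe a short moving window. Given an integer $T\ge2$ and $w\in(0,1]$, put
\[
W=8\log T,\qquad\pi=\frac{w\delta}{4W},\qquad z_s=2\kappa\pi s.
\]
\begin{definition}\label{sweepdef}
A sweep of length $T$, intensity $w$ and center $y$ consists of $T$ consecutive periods, called steps $s=0,\dots,T-1$. At step $s$, using fresh independent randomness, the following is done with probability $w$. One of the windows $y\pm[z_s-W,z_s]$ is chosen by a fair coin, $j$ is drawn uniformly from the integers with $j\delta$ in that window, and the shock is $\gamma_j$. With the remaining probability, any other independently drawn shock may be used.
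\end{definition}

\begin{proposition}\label{sweep}
Let $\nu=\kappa\delta/16$. Suppose that a sweep with center $y=0$ occupies periods $t_0+1,\dots,t_0+T$. Then, with $P_A$-probability at least $1-2T^{-2}$,
\[
\ell_t\ge y+\frac{\nu wT}{\log T}-10\log T\quad\text{for all }t\ge t_0+T.
\]
The same holds for the center $y=\ell_{t_0}$, conditionally on the history up to $t_0$.
\end{proposition}

\begin{proof}
Since $W\ge\delta$, each window contains at most $2W/\delta$ grid points, and each point of the window is within $\delta$ of one of them. So at step $s$, every point of $y+[z_s-W,z_s]$ is probed with probability at least $\pi$.

Let $Y_s=\exp((y+z_s-\ell_{t_0+s})/2)$ for $0\le s\le T$. For both choices of center, $E_AY_0\le1$. Let $\tau$ be the first $s$ with $Y_s>e^{W/2}$. If $1\le Y_s\le e^{W/2}$, the belief is in the window, and (\ref{contract}) gives $E_A[Y_{s+1}\mid\text{past}]\le Y_s$. If $Y_s<1$, then
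\[
E_A[Y_{s+1}\mid\text{past}]\le e^{\kappa\pi}Y_s\le Y_s+1,
\]
because $\kappa\pi\le1/2$. Hence $E_AY_{\min(\tau,T)}\le T+1$, and
\[
P_A(\tau\le T)\le(T+1)e^{-W/2}\le T^{-2}.
\]
Outside this event, $\ell_{t_0+T}\ge y+z_T-W$, where $z_T=\nu wT/\log T$. By (\ref{ville}), a later fall of $2\log T$ has probability at most $T^{-2}$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{main}(iii)]
Let $c_1=c_2=0$. For each $k\ge1$, run a sweep of length $2^k$, intensity $1$ and center $0$ in periods $2^k+1,\dots,2^{k+1}$. Apply proposition \ref{sweep} to the $k$-th sweep for the dates $2^{k+1}\le t\le2^{k+2}$. By the Borel--Cantelli lemma, $\liminf_t\ell_t\log t/t\ge\nu/4$ almost surely. By Fubini's theorem, almost every realization of this process is a deterministic schedule that attains the same speed in both states.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{main}(ii)]
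The condition on $(r_t)$ gives $\sum_kk\,2^{-k}r_{2^{k+2}}<\infty$. Choose weights $(w_k)_{k\ge1}$ with
\begin{equation}\label{weights}
\frac{w_k2^k}{k\,r_{2^{k+2}}}\to\infty.
\end{equation}
We run sweeps of all lengths at once, each on its own clock. Draw independent fair bits $\zeta_0,\zeta_1,\dots$, and let the $k$-th clock show
\[
s_k(t)=\Big(t+\sum_{i<k}\zeta_i2^i\Big)\bmod2^k.
\]
Independently in each period $t$, draw $k$ with probability $w_k$. Then choose a window and a shock as in definition \ref{sweepdef}, for step $s_k(t)$ of the sweep with length $2^k$, intensity $w_k$ and center $0$.

The clocks together form the dyadic adding machine, which is stationary and ergodic. Its product with an i.i.d.\ sequence is stationary and ergodic, and hence so is $(c_t)$.

Condition on the bits. For each $k$, the first $2^{k+1}$ periods contain a complete sweep of length $2^k$ and intensity $w_k$. Use proposition \ref{sweep}, (\ref{weights}), the bound $r_t\ge t^{1/3}$ and the Borel--Cantelli lemma. Almost surely, for all large $k$, we get $\ell_t\ge r_{2^{k+2}}$ for all $t\ge2^{k+1}$. So $\ell_t\ge r_t$ for all large $t$.
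\end{proof}

This completes the proof of theorem \ref{main}.

\subsection{Delayed Rules and Diffuse Shocks}
\begin{proof}[Proof of Theorem \ref{delay}]
By (\ref{convex}) and (\ref{ville}), the increments $\Delta_t$ have uniformly bounded conditional second moments. Thus $\Delta_t/t\to0$ almost surely, and the strong law for martingale differences applies to the gains of $\ell_t$ over blocks of fixed length. It is therefore enough to bound the conditional expected gain in a block.

For the upper bound, condition on the exogenous random element and on the history up to period $kd$. The next $d$ shocks are then a deterministic schedule. Inequality (\ref{max}) holds for every initial belief, and $m(h)\le C/h$. So the expected gain in these $d$ periods is at most
\[
\frac{32Kd}{\log d}+d\,m(h_d)+2\sqrt d\log(d+2)\le\frac{Cd}{\log d}.
\]

For the lower bound, use blocks of length $2d$. In the first $d$ periods of a block, set $c_t=\max(1,u,v)$. Both types then choose $b$, and the belief stays at the value $y$ that it had when the block began. In the last $d$ periods, run a sweep of length $d$, intensity $1$ and center $y$. This rule has delay $d$.

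By (\ref{ville}), the negative part of the gain in a block has conditional expectation at most $1$. So by proposition \ref{sweep}, for all $d$ above some $d_0$, the conditional expected gain is at least
\[
(1-2d^{-2})\Big(\frac{\nu d}{\log d}-10\log d\Big)-1\ge\frac{\nu d}{2\log d}.
\]
For the finitely many $d\le d_0$, note that the first step of the sweep probes $y$ with probability at least $\pi=\delta/(32\log d)$. By (\ref{contract}) and Jensen's inequality, the conditional expected gain is at least $2\kappa\pi>0$. Dividing by the block length $2d$ proves the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{diffuse}]
Here constants may also depend on $\varepsilon$. If a cutoff $\theta_i(c)$ is finite and exceeds $2\log t$ in absolute value, then $c$ is within $Ct^{-2}$ of $\{-1,1,u,-v\}$. By the Borel--Cantelli lemma, almost surely all finite cutoffs of period $t$ lie in $[-2\log t,2\log t]$ for large $t$. Fix such a schedule, and let $L=2+4/\varepsilon$.

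We have $D(x)\le Ce^{-\varepsilon|x|}$. So for large $t$, the inequality $\ell_{t-1}\ge L\log t$ implies $|G(\ell_{t-1},c_t)|\le Ct^{-4}$. By (\ref{tv}), the event $\Delta_t>t^{-2}$ then has conditional probability at most $Ct^{-2}$. At any belief, (\ref{convex}) with $f(x)=e^{\varepsilon x}$ gives $P_A(\Delta_t>L\log t)\le Ct^{-4}$. By the Borel--Cantelli lemma again, almost surely
\[
\ell_t\le\max\{2L\log t,\ \ell_{t-1}+t^{-2}\}\quad\text{for all large }t.
\]
Hence $\ell_t\le2L\log t+O(1)$. Since $\ell_t$ is bounded below, the result follows.
\end{proof}

\section{Conclusion}
We have determined which speeds of learning can be produced by i.i.d., stationary and arbitrary exogenous public payoff shocks, for atomless signals whose log-likelihood ratios have finite third moments. With Gaussian signals and common preferences, a schedule announced in advance raises the speed from $\sqrt{\log t}$ to $t/\log t$. Shocks drawn afresh from a fixed distribution cannot reach $\sqrt t$, however rich that distribution is. So the timing of the shocks matters as well as their range.

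Two questions remain open. We have not identified the best constant in front of $t/\log t$, and we do not know the weakest tail condition under which the three criteria hold.

\end{document}
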